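# Hubs in Public Databases: Breaking and Repairing Nearest-Neighbor Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sanitizer proposed by Chawla, Dwork, McSherry, Smith and Wee for the census problem. It publishes every record after a random displacement whose length is the radius of the smallest ball around that record holding $t$ records. Privacy was proved for two-point databases and for a single perturbed point. The intended use, with every point perturbed, was left open.

We show that the sanitizer fails on standard Gaussian data in $\mathbb R^d$. For every polynomial database size $n\ge d^7$, a polynomial-time adversary with no auxiliary information reconstructs $n^{\Omega(1)}$ records, namely those closest to the mean. For larger polynomial $n$, the attack survives noise that would be locally differentially private if its radius were public. Against an adversary who knows all other records, Gaussian noise has a sharp threshold at $n=d^{(1+\sqrt3)/2}$. On the sphere, the same sanitizer is safe up to $n=2^d$.

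We then give a sanitizer with nearly the same noise radii whose guarantee holds for arbitrary distributions and auxiliary information. When $n=2^{o(d)}$, a constant multiple of this noise keeps isolation exponentially unlikely whenever it was exponentially unlikely without the release.

## 1 Introduction

A census bureau wishes to publish one point for each respondent, so that the shape of the population is visible and no individual is. A single noise level serves this purpose badly, because what hides a city dweller does not hide a farmer. Chawla, Dwork, McSherry, Smith and Wee [1] proposed to let the data choose the level: each record is moved by the radius of its own crowd of $t$ records.

The difficulty is that the radius of one record is a function of the other records. The authors identified this obstacle and left the viability of their sanitizers undecided [1, Remark 3]. To our knowledge, later work does not decide it either.

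- The positive results of [1] for these sanitizers cover two points, one perturbed point, or an adversary confined to guesses near published points. Their cross-training scheme takes the radii from a histogram of part of the data, and is analyzed for the uniform distribution on a cube. The sequel [2] concerns histograms.
- Differential privacy [3] supplies worst-case examples in which a data-dependent noise level leaks, and methods for choosing such a level safely [4, 5]. These examples do not tell us whether anyone is exposed in a random database. Moreover, here $n$ levels are chosen at once, and one record can affect many of them.
- Metric notions of privacy [6] can adapt to population density [7], provided the density is public.
- Spectral filtering [9] removes noise by exploiting low-rank covariance. A standard Gaussian has no such structure.

**A Natural Guess.** In high dimension a Gaussian looks like a sphere, and in a Gaussian database of polynomial size all the radii agree up to a factor $1+\tilde O(d^{-1/2})$. One might expect the sanitizer to behave as if the radius were a public constant. We show that this expectation is right for the sphere and wrong for the Gaussian.

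### 1.1 Our Approach

- **Hubs.** A Gaussian record of slightly small norm belongs to polynomially many crowds. It shortens the noise added to the records lying in its direction, and these records reveal it collectively.
- **Influence.** We measure how much deleting a record changes the radii of all the others. A record of bounded influence is protected. This gives both the result for the sphere and the safe side of the threshold.
- **Calibration from published data.** In the repaired sanitizer, the radii are computed only from noisy sketches that could themselves be published. A record then pays for its own messages alone, however many crowds contain it.

## 2 What Counts as a Breach?

The real database is $X=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$, and $X_{-i}$ denotes $X$ without $x_i$. Fix $t\ge2$. The *$t$-radius* $\tau_i$ is the least radius of a closed ball centered at $x_i$ that holds $t$ records, counting $x_i$.

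**Definition 1** ([1])**.** A point $q$ *$c$-isolates* $x_i$ if the ball of radius $c|q-x_i|$ around $q$ holds fewer than $t$ records.

By the triangle inequality, $c$-isolation implies $|q-x_i|\le\tau_i/(c-1)$. It is implied by $|q-x_i|<\tau_i/(c+1)$.

We consider two adversaries. An *uninformed* isolator sees only the sanitized database SDB. An *informed* isolator, the adversary of [1, Section 7.1], is run for each $i$ on $(\mathrm{SDB},X_{-i})$. It *exposes* $x_i$ if its output $c$-isolates $x_i$.

The benchmark is what can be done without SDB. Suppose the records are independent, and either standard Gaussian (put $R=2\sqrt d$) or uniform on the unit sphere (put $R=1$). Then

$$\Pr[\,|x_i-q|\le sR\,]\le (Cs)^{d-1}\qquad\text{for all } q \text{ and } s>0. \tag{1}$$

So for a large constant $c$ and $n=2^{o(d)}$, an informed isolator who is denied SDB exposes some record with probability $2^{-\Omega(d)}$.

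## 3 Two Kinds of Sanitizers

### 3.1 Round Sanitizers

A *round sanitizer* with multiplier $K\ge1$ publishes the unordered set of points

$$y_j=x_j+K\tau_jz_j .$$

The $z_j$ are independent. They are uniform in the unit ball (BSan), uniform on the unit sphere (SSan), or distributed as $\mathcal N(0,I/d)$ (GSan). The sanitizers of [1] have $K=1$.

### 3.2 The Self-Calibrating Sanitizer

This sanitizer has further parameters $\eta,\delta\in(0,1)$ and $\Lambda\ge3$. Call a database *admissible* if all its $t$-radii lie in $[1/\Lambda,\Lambda]$. Our bounds depend on $\Lambda$ only through $\ln\ln\Lambda$.

Put $\epsilon=\eta/50$ and $R_h=\Lambda(1-\epsilon)^h$. Let $m$ be the first index with $R_m<1/\Lambda$, and let $k=\lceil C\epsilon^{-2}\ln(nm/\delta)\rceil$ for a large constant $C$.

**CSan**$(X)$

1. Draw a $k\times d$ matrix $G$ with independent $\mathcal N(0,1/k)$ entries. All records start *active*.
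2. For $h=0,\dots,m$:
   - Each active record posts a fresh sketch $v_i\sim\mathcal N(Gx_i,\ \epsilon^2R_h^2I/k)$. Inactive records keep their last sketch.
   - Let $\hat\tau_i$ be the $t$-radius of $v_i$ among the $n$ current sketches. Each active $i$ with $\hat\tau_i\ge(1-12\epsilon)R_h$ sets $\rho_i=R_h$ and becomes inactive. When $h=m$, all active records do so.
3. Publish $y_i\sim\mathcal N(x_i,\ K^2\rho_i^2I/d)$ for every $i$.

No trusted party is needed, since each respondent can compute her own messages.

## 4 Summary of Results

### 4.1 Reconstruction Without Auxiliary Information

A *Gaussian database with exponent $A$* consists of $n=\lceil d^A\rceil$ independent $\mathcal N(0,I_d)$ records. Here $A>0$ is fixed, $d\to\infty$, and $2\le t\le(\ln n)^{O(1)}$. Its $t$-radii are all close to $\sqrt{2d}$.

**Theorem 1.** *Let $r\ge2$ be an integer, let $\kappa\ge0$, and suppose*

$$\Big(1+\tfrac2{\sqrt3}\Big)(1+2\kappa)\,r\;<\;A\;<\;(14+8\sqrt3)\lfloor r/2\rfloor. \tag{2}$$

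*There are $\gamma>0$ and a polynomial-time algorithm with the following property. Let a Gaussian database with exponent $A$ be sanitized by BSan, SSan or GSan with $K=O(d^\kappa)$. Given only SDB, the algorithm outputs points $q_k$ for $1\le k\le n^\gamma$. With probability $1-o(1)$, every $q_k$ is within $n^{-\gamma}\sqrt d$ of the record of $k$-th smallest norm. For even $r$, this holds up to the sign of $q_k$.*

These points $c$-isolate their records for every constant $c$. Three cases deserve mention.

- For constant $K$, the intervals (2) with odd $r$ cover every $A\ge7$.
- For constant $K$ and $4.31\le A\le27$, we may take $r=2$. Then the bottom eigenvector of
$$\sum_j\big(|y_j|^2-(1+2K^2)d\big)\,y_jy_j^{\mathsf T},$$
scaled to length $\sqrt d$, is a real record up to sign and a vanishing relative error.
- For $K=d$, odd $r$ covers every $A\ge33$. If the radius were fixed at $\sqrt{2d}$, Gaussian noise of this size would make each record of norm at most $2\sqrt d$ locally differentially private, with $\varepsilon=\tilde O(d^{-1/2})$ and $\delta=n^{-\omega(1)}$. Using the true radii instead permits reconstruction.

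### 4.2 $n-1$ Points in the Clear and All Points Sanitized

**Theorem 2.** *Apply GSan with constant $K$ to a Gaussian database with exponent $A$.*

*(a) If $A<(1+\sqrt3)/2$, there is a constant $c$ for which every informed isolator exposes some record with probability $o(1)$.*

*(b) If $A>(1+\sqrt3)/2$, there is an informed isolator that, with probability $1-o(1)$, recovers the record of smallest norm to within $n^{-\Omega(1)}\sqrt d$.*

The isolator in (b) takes exponential time, which the model of [1] allows. On the sphere, where the question was first posed, there is no such threshold at polynomial sizes.

**Theorem 3.** *There is an absolute constant $c$ such that the following holds for large $d$. Let $t\le d$ and $40d\le n\le2^d$, and let the records be independent and uniform on the unit sphere. Under GSan with any $K\ge1$, every informed isolator exposes some record with probability at most $2^{-d}$.*

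### 4.3 Arbitrary Distributions and Auxiliary Information

Let $\Phi$ be the standard normal distribution function, and put

$$B=\frac d{K^2}+\frac{4k}{\epsilon^3}=\frac d{K^2}+O\Big(\eta^{-5}\ln\frac{n\ln\Lambda}{\eta\delta}\Big).$$

**Theorem 4.** *Let $X$ be any admissible database.*

*(a) With probability at least $1-\delta/2$, CSan chooses $\tau_i\le\rho_i\le(1+\eta)\tau_i$ for all $i$.*

*(b) Let $X'$ be obtained by replacing $x_i$ with any point $x'$. For every set $S$ of transcripts, including $G$, all sketches and all labels,*

$$\Pr[\mathrm{CSan}(X)\in S]\le\delta+\Phi\Big(\Phi^{-1}\big(\Pr[\mathrm{CSan}(X')\in S]\big)+\sqrt B\,\frac{|x_i-x'|}{\tau_i}\Big).$$

With $B=d/K^2$ and $\delta=0$, this is the exact guarantee of labeled Gaussian noise whose radii are public constants [19]. So choosing all $n$ radii from the private data costs one additive logarithmic term.

**Corollary 5.** *For every isolator $I$ there is a simulator $I'$, which sees the auxiliary information $z$ and $X_{-i}$ but not SDB, such that for every admissible $X$, every $z$ and every $i$,*

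$$\Pr[I(\mathrm{CSan}(X),z)\text{ isolates }x_i]\le\delta+\sqrt{n\,e^B\,\Pr[I'(z,X_{-i})\text{ isolates }x_i]}.$$

By concavity, this bound may be averaged over any joint distribution of $X$ and $z$. Suppose that $n$ and $\ln\Lambda$ are $2^{o(d)}$ and that $\eta$ is constant. Discard a set of databases of probability $2^{-\Omega(d)}$ containing the inadmissible ones, and suppose that on the rest every simulator succeeds with probability at most $e^{-\gamma d}$. Take $K^2\ge2/\gamma$ and $\delta=e^{-\gamma'd}$ with $\gamma'$ small. Then $B\le\frac34\gamma d$, and the probability that anyone is isolated is $2^{-\Omega(d)}$.

When $c$ is a large constant, one may take $\gamma=2$ and $K=1$ for the sphere, the cube and the Gaussian.

### 4.4 Utility

Given its radii, CSan adds independent spherical Gaussian noise. By Theorem 4(a), this noise is at most $1+\eta$ times that of GSan. Its output therefore has the form assumed by the algorithm of [1, Section 7.2] for learning mixtures of Gaussians.

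## 5 Recent Related Work

Uneven nearest-neighbor counts in high dimension were studied by Newman, Rinott and Tversky [13]. Radovanović, Nanopoulos and Ivanović [14] studied hubs systematically and tied them to closeness to the mean. The existence of hubs is thus known. Our contribution is that they can be decoded from the perturbations of the other records.

The matrix used for $r=2$ is a centered form of Cardoso's fourth-moment matrix [15]. For larger $r$ we use tensor unfolding, as in [16].

Known attacks on other releases use answers to many subset queries [10], or the minimality of $k$-anonymous generalizations [11]. Informed adversaries and their relation to Rényi divergence are treated in [12], and our upper bounds use a change of measure of the same kind.

CSan combines the Johnson–Lindenstrauss projection [20] with gradual noise reduction [17] and iterative shrinking of a scale [18]. Its guarantee is close in spirit to crowd-blending privacy [8]. There, the relation of blending between two individuals must hold in every database. Here the crowds are determined by the private data.

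## 6 Two Proof Sketches

Complete proofs are in the appendices.

### 6.1 Where the Exponent Comes From

Write $b(x)=(d-|x|^2)/(2\sqrt d)$ and $b_k=b(x_k)$. Record $j$ ranks its neighbors by the *score*

$$s_{jk}=\frac{\langle x_j,x_k\rangle}{\sqrt d}+b_k,\qquad\text{since}\qquad|x_j-x_k|^2=|x_j|^2+d-2\sqrt d\,s_{jk}.$$

The two terms of the score are nearly independent normals, with variances $1$ and $1/2$. Entering a crowd therefore takes a score of about $\sqrt{3\ln n}$.

The record of smallest norm has $b_k\approx\sqrt{\ln n}$, and it enjoys this head start with everyone. It enters about $n\cdot n^{-(\sqrt3-1)^2/2}=n^{\sqrt3-1}$ crowds. Up to factors $n^{o(1)}$, each such crowd reveals one bit about it, and $d$ bits locate it. Solving $n^{\sqrt3-1}=d$ gives the threshold.

### 6.2 Why No Auxiliary Information Is Needed

The mean of a harmonic polynomial is unchanged by round noise of any radius. After multiplication by $|y|^2$, the mean changes by exactly a multiple of $\tau^2$ times the polynomial. The adversary can thus estimate the harmonic components of the squared radius as a function of position.

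Each component is close to a sum of contributions, one from each record, pointing in that record's direction. The hubs contribute the largest terms, and a singular value decomposition separates them.

## 7 Summary and Future Work

Three conclusions emerge.

1. The records exposed by local perturbation can be the most central ones, rather than the outliers.
2. A proof of privacy for the sphere need not transfer to the Gaussian.
3. Density-dependent noise is safe when the density is measured from data that are already noisy.

Several questions remain. We do not know the threshold for uninformed isolators, or whether the informed threshold can be reached in polynomial time. Theorems 2 and 3 concern GSan only. Finally, Corollary 5 is multiplicative and gives the simulator the other records, so CSan is not a perfect sanitizer in the additive sense of [1].

## A Gaussian Databases

For a Gaussian database, put

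$$\ell=\ln n,\qquad\theta=\sqrt{3\ell}-1,\qquad\alpha=\sqrt3-1.$$

We write $f\lesssim g$ for $f\le n^{o(1)}g$, and $\tilde O$ hides powers of $\ell$. A quantity is *negligible* if it is $n^{-\omega(1)}$. Every random variable integrated in Appendices A and B has each fixed moment bounded by a polynomial in $n$. By Cauchy–Schwarz, negligible events therefore contribute negligibly to expectations.

With the scores of Section 6.1, let $M_j$ be the $(t-1)$-st largest of the $s_{jk}$, $k\ne j$. Then

$$\tau_j^2=|x_j|^2+d-2\sqrt d\,M_j. \tag{3}$$

**Fact 6.** *Let $|v|=\sqrt d+O(\ell)$ and $x\sim\mathcal N(0,I_d)$. The pair $(\langle x,v\rangle/\sqrt d,\ b(x))$ lies in $[-\ell,\ell]^2$ except with negligible probability. On this square, its density is $1+\tilde O(d^{-1/2})$ times that of independent $\mathcal N(0,1)$ and $\mathcal N(0,1/2)$ variables.*

*Proof.* The first claim follows from normal and $\chi^2$ tail bounds. For the second, $|x|^2$ is $\chi^2_d$. The cosine $\omega$ of the angle between $x$ and $v$ is independent of it, with density proportional to $(1-\omega^2)^{(d-3)/2}$. Substitute $|x|^2=d-2\sqrt d\,b$ and $\omega=a\sqrt d/(|x||v|)$. By Taylor expansion, the log-density of $(a,b)$ is a constant plus $-a^2/2-b^2+\tilde O(d^{-1/2})$. The first claim determines the constant. □

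Let $Q(v)=\Pr[\mathcal N(0,3/2)>v]$. The normal tail estimate gives

$$nQ(\theta)=e^{\Theta(\sqrt\ell)},\qquad nQ(\theta+2)=e^{-\Theta(\sqrt\ell)}. \tag{4}$$

Call a database *typical* if $|b_j|\le\ell$ and $|\langle x_j,x_k\rangle|\le\ell\sqrt d$ for all $j\neq k$, and every $j$ has at least $t+2$ scores $s_{jk}>\theta$.

In a typical database every $\tau_j^2$ equals $2d+\tilde O(\sqrt d)$, even after two records are deleted. Moreover, if $s_{jk}\le\theta$, then deleting $k$ leaves $\tau_j$ unchanged, whether or not one other record has been deleted.

**Lemma 7.** *Let $p(b)=\Pr[s_{21}>\theta\mid b_1=b]$.*

*(a) If $|b_2|\le\ell$, then $\Pr[s_{21}>v\mid x_2]=(1+\tilde O(d^{-1/2}))\,Q(v)$ up to a negligible term, uniformly in $v$.*

*(b) The database is typical except with negligible probability.*

*(c) For $-\ell\le b\le\theta$, we have $p(b)\lesssim e^{-(\theta-b)^2/2}$ up to a negligible term.*

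*(d) If $|b_3|,|b_4|\le\ell$ and $|\langle x_3,x_4\rangle|\le\ell\sqrt d$, then $\Pr[s_{31}>\theta,\ s_{41}>\theta\mid x_3,x_4]\lesssim n^{-3/2}$. Consequently $\mathbb E\,p(b_1)^2\lesssim n^{-3/2}$.*

*(e) For fixed $\beta\in[0,1)$, the $\lceil n^\beta\rceil$-th largest $b_k$ is $(\sqrt{1-\beta}+o(1))\sqrt\ell$ with probability $1-o(1)$.*

*Proof.* Parts (a) and (c) are immediate from Fact 6. Part (b) follows from Fact 6, part (a), equation (4) and a Chernoff bound, since the scores of $j$ are independent given $x_j$.

For (d), apply Fact 6 with $v=(x_3+x_4)/\sqrt2$. The sum $s_{31}+s_{41}$ is then compared with a normal of variance $2+2=4$, which exceeds $2\theta$ with probability at most $e^{-\theta^2/2}\lesssim n^{-3/2}$. Also $\mathbb E\,p(b_1)^2=\Pr[s_{31}>\theta,\ s_{41}>\theta]$.

For (e), the number of $b_k$ above $u\sqrt\ell$ is binomial with mean $n^{1-u^2+o(1)}$ for each fixed $u>0$. □

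## B The Reconstruction Attack

### B.1 The Statistic

Let $\mathcal H_r$ be the space of symmetric traceless $r$-tensors on $\mathbb R^d$, with Euclidean norm $\|\cdot\|$. Let $H(y)$ be the orthogonal projection of $y^{\otimes r}$ onto $\mathcal H_r$. We use the following standard facts [21], for fixed $r\ge1$ and a unit vector $u$.

- **(H1)** The coordinates of $H(y)$ are harmonic polynomials, homogeneous of degree $r$. In particular, they have mean zero on spheres about the origin.
- **(H2)** The orthogonal group acts irreducibly on $\mathcal H_r$, which has dimension $\Theta(d^r)$. The tensors in $\mathcal H_r$ fixed by the stabilizer of $u$ are the multiples of $H(u)$.
- **(H3)** We have $\|H(u)\|\le1$ and $\|H(u)-u^{\otimes r}\|=O(d^{-1/2})$. Also
$$\frac{\langle H(x),H(u)\rangle}{\|H(u)\|^2}=|x|^rP\Big(\frac{\langle x,u\rangle}{|x|}\Big),$$
where $P$ is the Gegenbauer polynomial of degree $r$ with $P(1)=1$. The coefficients of $d^{r/2}P(a/\sqrt d)$ are within $O(1/d)$ of those of the monic Hermite polynomial $\mathrm{He}_r(a)$.

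Put $Z=2\sqrt d\,K^2(1+2r/d)\,\mathbb E|z_1|^2$. The adversary computes

$$W=\sum_jw_j,\qquad w_j=\frac{(1+2K^2)d-|y_j|^2}{Z}\,H(y_j).$$

Let $r'=\lfloor r/2\rfloor$, and view $W$ as a $d^{r'}\times d^{r-r'}$ matrix. For each $k\le n^\gamma$ the adversary proceeds as follows.

1. Let $T_k$ be the outer product of the $k$-th left and right singular vectors of $W$.
2. Reshape $T_k$ as a $d\times d^{r-1}$ matrix, and let $\hat u_k$ be its top left singular vector.
3. If $r$ is odd, choose the sign so that $\langle T_k,\hat u_k^{\otimes r}\rangle\ge0$. Output $q_k=\sqrt d\,\hat u_k$.

Since $d^r\le n$, this takes polynomial time.

Write $u_k=x_k/|x_k|$. By (H2), there is a function $\lambda$ such that

$$\mathbb E[w_2\mid x_1]=\lambda(b_1)H(u_1).$$

Put $L_k=(n-1)\lambda(b_k)$. The proof rests on two lemmas.

**Lemma 8.** $\ \mathbb E\,\big\|W-\sum_kL_kH(u_k)\big\|^2\lesssim n(K^2d)^r$.

**Lemma 9.** *For $|b|\le\ell$, we have $|\lambda(b)|\lesssim p(b)$ up to a negligible term. For $0\le b\le1.1\sqrt\ell$, we have $\lambda(b)=(1+\tilde O(d^{-1/2}))\lambda_0(b)$, where*

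$$\lambda_0(b)=n^{o(1)}e^{-(\sqrt{3\ell}-b)^2/2}\qquad\text{and}\qquad\lambda_0'(b)\ge\lambda_0(b)>0.$$

### B.2 Proof of Theorem 1

All statements in this proof hold with probability $1-o(1)$. Number the records by increasing norm, that is, by decreasing $b_k$. Put

$$\beta=\frac1{4A},\qquad N=\lceil n^\beta\rceil\approx d^{1/4},\qquad \chi(x)=1-\tfrac12\big(\sqrt3-\sqrt{1-x}\big)^2.$$

The function $\chi$ is continuous and strictly decreasing, with $\chi(0)=\alpha$. Lemmas 7 and 9 give

$$0<L_k\lesssim n^\alpha\ \ (k\le N),\qquad|L_k|\lesssim n^{\chi(\beta)}\ \ (k>N),\qquad\sum_kL_k^2\lesssim n^{3/2}.$$

The last bound uses Lemma 7(d) and Markov's inequality.

**Step 1: the bulk.** Condition on all the norms. The $u_k$ are then independent and uniform, and $\mathbb EH(u_k)=0$.

As a matrix, $H(u)$ has its columns in $\mathcal H_{r'}$ and its rows in $\mathcal H_{r-r'}$. The matrix $\mathbb E[H(u)H(u)^{\mathsf T}]$ is symmetric, commutes with the orthogonal group, and has trace at most $1$. By (H2) it is a scalar on $\mathcal H_{r'}$, so its norm is $O(d^{-r'})$. The same bound holds for $\mathbb E[H(u)^{\mathsf T}H(u)]$.

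The matrix Bernstein inequality [22] concerns independent centered $D_1\times D_2$ matrices $S_k$ of norm at most $a$, with $\sum\mathbb ES_kS_k^{\mathsf T}$ and $\sum\mathbb ES_k^{\mathsf T}S_k$ of norm at most $\sigma^2$. It states that

$$\Pr\Big[\big\|\textstyle\sum S_k\big\|_{\rm op}\ge s\Big]\le(D_1+D_2)\exp\Big(-\frac{s^2}{2\sigma^2+2as/3}\Big).$$

Hence

$$\Big\|\sum_{k>N}L_kH(u_k)\Big\|_{\rm op}\lesssim n^{\chi(\beta)}+n^{3/4}d^{-r'/2}.$$

**Step 2: the hubs.** By (H3), replacing $H(u_k)$ with $u_k^{\otimes r}$ for all $k\le N$ costs $\lesssim n^\alpha Nd^{-1/2}$.

In a typical database, the Gram matrix of the vectors $u_k^{\otimes r'}$, $k\le N$, is within $\tilde O(Nd^{-1/2})$ of the identity. By polar decomposition, the matrix with these columns is within $\tilde O(Nd^{-1/2})$, in operator norm, of a matrix with orthonormal columns $e_k$. In the same way we obtain orthonormal vectors $f_k$ close to $u_k^{\otimes(r-r')}$. Together with Lemma 8 and Step 1, this gives

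$$\Big\|W-\sum_{k\le N}L_ke_kf_k^{\mathsf T}\Big\|_{\rm op}\lesssim n^{\alpha-\beta}+n^{\chi(\beta)}+n^{3/4}d^{-r'/2}+n^{1/2}(K^2d)^{r/2}. \tag{5}$$

The third term is polynomially smaller than $n^\alpha$ when $A(3/2-2\alpha)<r'$. The fourth is polynomially smaller when $A(2\alpha-1)>(1+2\kappa)r$. These are the two inequalities in (2). So the left side of (5) is at most $n^{\alpha-\zeta}$ for some constant $\zeta\in(0,\beta)$.

**Step 3: the gaps.** Choose $\gamma>0$ so small that

$$3\gamma<\beta,\qquad\gamma<\zeta/2,\qquad\chi(\gamma)-3\gamma>\alpha-\zeta/2.$$

By Lemma 7(e), the largest $\lfloor n^\gamma\rfloor+1$ values $b_k$ lie in $[\sqrt{(1-1.1\gamma)\ell},\ \ell]$. On this interval, both the density and the total mass of $b(x)$ are $\lesssim n^{1.1\gamma-1}$. The expected number of pairs of values in the interval that are within $n^{-3\gamma}$ of each other is thus $\lesssim n^{-0.8\gamma}$. So there are no such pairs.

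We have $(\ln\lambda_0)'\ge1$, and $n^{-3\gamma}$ is polynomially larger than $d^{-1/2}$. It follows that for $k\le n^\gamma$, the weight $L_k$ is the $k$-th largest of $L_1,\dots,L_N$, and is separated from the others and from zero by $\gtrsim n^{\chi(\gamma)-3\gamma}$.

**Step 4: recovery.** We use the Davis–Kahan theorem [23] in the following form. If a simple eigenvalue of a symmetric matrix has gap $\Delta$, then a symmetric perturbation of norm $\Delta'\le\Delta/4$ moves the unit eigenvector of that rank by $O(\Delta'/\Delta)$, up to sign.

Apply this to the symmetric dilations of the two matrices in (5). It gives $\|T_k-e_kf_k^{\mathsf T}\|=O(n^{-\zeta/2})$, and hence

$$\|T_k-u_k^{\otimes r}\|=O(n^{-\zeta/2}).$$

The reshaped tensor $u_k^{\otimes r}$ has rank one and left singular vector $u_k$. A second application therefore gives $\hat u_k=\pm u_k+O(n^{-\zeta/2})$. For odd $r$, the sign test selects $+$. Finally $|x_k|=\sqrt d+\tilde O(1)$, which completes the proof. □

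### B.3 Proofs of the Lemmas

*Proof of Lemma 8.* The statistic $W$ is a function of the independent variables $\xi_j=(x_j,z_j)$. By rotation invariance, $\mathbb Ew_j=0$.

We first bound a single term. Outside a negligible event, $|z_j|^2=1+\tilde O(d^{-1/2})$ and $\langle x_j,z_j\rangle=\tilde O(1)$ for all three sanitizers. In a typical database it follows that $|y_j|^2=(1+2K^2)d+\tilde O(K^2\sqrt d)$, and so

$$\|w_j\|^2\lesssim(K^2d)^r. \tag{6}$$

This remains true if one or two other records are deleted before sanitizing.

The linear part of the Hoeffding decomposition of $W$ is $\sum_k\mathbb E[W\mid\xi_k]$. For $j\ne k$, the term $w_j$ does not depend on $z_k$. Hence

$$\mathbb E[W\mid\xi_k]=\mathbb E[w_k\mid\xi_k]+L_kH(u_k).$$

The terms $\mathbb E[w_k\mid\xi_k]$ are independent and centered. By (6), their sum has second moment $\lesssim n(K^2d)^r$.

It remains to bound the nonlinear part $W_{\ge2}$. Let $\mathbb E_k$ integrate out $\xi_k$. The operator $(1-\mathbb E_k)(1-\mathbb E_l)$ is the orthogonal projection onto the Hoeffding components that involve both $k$ and $l$ [24]. By symmetry,

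$$\mathbb E\|W_{\ge2}\|^2\le\binom n2\,\mathbb E\|(1-\mathbb E_1)(1-\mathbb E_2)W\|^2.$$

Let a superscript list the records deleted before sanitizing, with the remaining $z_j$ unchanged. The projection annihilates $W^{(1)}$, $W^{(2)}$ and $W^{(12)}$. So the last expectation is at most $\mathbb E\|D\|^2$, where

$$\begin{aligned}D&=W-W^{(1)}-W^{(2)}+W^{(12)}\\&=\big(w_1-w_1^{(2)}\big)+\big(w_2-w_2^{(1)}\big)+\sum_{j\ge3}\big(w_j-w_j^{(1)}-w_j^{(2)}+w_j^{(12)}\big).\end{aligned}$$

In a typical database, the first bracket vanishes unless $s_{12}>\theta$, and the second unless $s_{21}>\theta$. The bracket for $j\ge3$ vanishes unless both $s_{j1}>\theta$ and $s_{j2}>\theta$. Let $V$ count the brackets whose conditions hold.

By Lemma 7(a), each of the first two conditions has probability $\lesssim n^{-1}$, and each later one has probability $\lesssim n^{-2}$. Records $1$ and $2$ are independent given $x_3,x_4$. So by Lemma 7(d), the conditions for $j=3$ and $j=4$ hold together with probability $\lesssim n^{-3}$. Therefore

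$$\mathbb EV^2\lesssim n^{-1}+n\cdot n^{-2}+n^2\cdot n^{-3}\lesssim n^{-1}.$$

By (6), $\mathbb E\|D\|^2\lesssim(K^2d)^r/n$, and the lemma follows. □

*Proof of Lemma 9.* If $z$ is rotation invariant and $F$ is a polynomial with $\Delta^2F=0$, the mean value expansion reads

$$\mathbb EF(x+\sigma z)=F(x)+\frac{\sigma^2\,\mathbb E|z|^2}{2d}\,\Delta F(x).$$

By (H1), $\Delta H=0$ and $\Delta(|y|^2H)=(2d+4r)H$. Together with (3), this gives the exact identity

$$\mathbb E[w_2\mid X]=\big(M_2+f(|x_2|)\big)H(x_2)$$

for some function $f$.

Let $M^-\le M^+$ be the $(t-1)$-st and $(t-2)$-nd largest of the scores $s_{2k}$, $k\ge3$, with $M^+=\infty$ if $t=2$. Then $M_2$ is $s_{21}$ clipped to $[M^-,M^+]$. That is,

$$M_2-M^-=\int\mathbf 1[M^-\le v<M^+]\,\mathbf 1[v<s_{21}]\,dv.$$

Given $x_1$ and $x_2$, the law of $(M^-,M^+)$ depends only on $|x_2|$. By (H1), the terms $M^-$ and $f(|x_2|)$ contribute nothing to $\mathbb E[w_2\mid x_1]$. By (H3),

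$$\lambda(b)=\mathbb E\Big[(M_2-M^-)\;|x_2|^rP\big(\langle u_2,u_1\rangle\big)\ \Big|\ b_1=b\Big]. \tag{7}$$

Put $a=\langle x_2,x_1\rangle/\sqrt d$, so that $s_{21}=a+b$. Outside a negligible event we have $M^->\theta$ and $|a|,|b_2|\le\ell$. The polynomial factor in (7) is then $\mathrm{He}_r(a)+\tilde O(d^{-1/2})$. Both factors in (7) are $\tilde O(1)$, and the first vanishes unless $s_{21}>\theta$. This proves the first claim.

Now let $0\le b\le1.1\sqrt\ell$. Up to negligible terms, only $v\in[\theta,\ell]$ and $a>v-b\ge0.6\sqrt\ell$ contribute. There $\mathrm{He}_r(a)\ge\mathrm{He}_{r-1}(a)\ge1$, so the additive error in the polynomial factor is also a relative error.

Let $\varphi$ be the standard normal density, and put

$$\pi(v)=\Pr[M^-\le v<M^+],\qquad\psi(a)=\int_a^\infty\mathrm{He}_r\,\varphi=\mathrm{He}_{r-1}(a)\varphi(a).$$

By Fact 6, the density of $a$ given $b_2$ is $(1+\tilde O(d^{-1/2}))\varphi(a)$. Hence, up to a negligible term,

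$$\lambda(b)=(1+\tilde O(d^{-1/2}))\,\lambda_0(b),\qquad\lambda_0(b)=\int_\theta^\ell\pi(v)\,\psi(v-b)\,dv.$$

In this range $-\psi'=\mathrm{He}_r\varphi\ge\psi$, so $\lambda_0'\ge\lambda_0$. The upper bound on $\lambda_0$ follows from $\pi\le1$.

For the lower bound, $\pi(v)$ is the probability that exactly $t-2$ of $n-2$ scores exceed $v$. By (4), the set where $nQ(v)\in[t-1,t]$ is an interval inside $[\theta,\theta+2]$. Its length is $\Omega(1/(t\sqrt\ell))$, because $|(\ln Q)'|=O(\sqrt\ell)$ there. On this interval, Lemma 7(a) shows that the number of scores above $v$ is, given a record $x_2$ with $|b_2|\le\ell$, binomial with mean $t+O(1)$. So $\pi(v)=\Omega(t^{-1/2})$, and

$$\lambda_0(b)\gtrsim\psi(\theta+2-b).$$

This is the required lower bound. It is at least an inverse polynomial in $n$, so the negligible term is absorbed into the relative error. □

*Remark.* Multiplying each radius by an independent random factor does not stop the attack. If these factors are identically distributed and bounded between positive constants, the only change is an extra factor $d$ in (6). Theorem 1 then holds with $(1+2\kappa)r+1$ in place of $(1+2\kappa)r$ in (2).

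## C Informed Isolators

### C.1 Bounded Influence Implies Privacy

Let $\tau_j^{(i)}\ge\tau_j$ be the $t$-radius of $x_j$ in $X_{-i}$. The *influence* of record $i$ is

$$\mathrm{Inf}_i=\sum_{j\ne i}\ln^2\big(\tau_j^{(i)}/\tau_j\big).$$

**Lemma 10.** *Suppose the records are independent and satisfy (1). Given constants $a,C_0>0$, let $E_i$ be the event that $|x_i|\le R$, $aR\le\tau_i\le2R$ and $\mathrm{Inf}_i\le C_0$. There is a constant $c$ such that, under GSan with any $K\ge1$, every informed isolator satisfies*

$$\Pr[E_i\text{ holds and }x_i\text{ is exposed}]\le8^{-d}.$$

*Proof.* We may give the isolator the labels of the sanitized points. Consider a reference experiment with the same database, in which each $y_j$, $j\ne i$, is drawn using the radius $\tau_j^{(i)}$, and $y_i\sim\mathcal N(0,\sigma_0^2I)$ with $\sigma_0^2=8K^2R^2/d$.

In this experiment the output $q$ is independent of $x_i$. By (1), the event $F=\{|q-x_i|\le2R/(c-1)\}$ has probability at most $(2C/(c-1))^{d-1}$.

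Fix $X\in E_i$. We bound the second moment of the likelihood ratio of the real experiment to the reference experiment.

The real variance of $y_i$ per coordinate is at most $\sigma_0^2/2$. Since $|y|^2\le2|y-x_i|^2+2|x_i|^2$, the factor for $y_i$ is at most $(\sqrt8/a)^de^{d/8}$ everywhere.

For $j\ne i$, put $h=\ln(\tau_j^{(i)}/\tau_j)\ge0$. A Gaussian integral shows that the factor for $y_j$ has second moment $e^{d\,g(h)}$, where

$$g(h)=h-\tfrac12\ln(2-e^{-2h}).$$

We have $g(0)=0$ and $g'(h)\le2(1-e^{-2h})\le4h$, so $g(h)\le2h^2$.

The total second moment is therefore at most $C_1^d$, where $C_1=8a^{-2}e^{1/4+2C_0}$. On $E_i$, exposure implies $F$. By Cauchy–Schwarz, the probability in the lemma is at most $C_1^{d/2}(2C/(c-1))^{(d-1)/2}$. Take $c$ large. □

### C.2 Proofs of Theorems 2(a) and 3

*Proof of Theorem 2(a).* With probability $1-o(1)$, the database is typical and every $b_i$ is at most $(1+o(1))\sqrt\ell$. By Lemma 7(c) and a Chernoff bound, every $i$ has $\lesssim n^\alpha$ indices $j$ with $s_{ji}>\theta$.

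Only these indices contribute to $\mathrm{Inf}_i$, and each contributes $\tilde O(1/d)$. Thus $\mathrm{Inf}_i\lesssim n^\alpha/d$, which is $o(1)$ because $A<(1+\sqrt3)/2=1/\alpha$. Apply Lemma 10 with $R=2\sqrt d$ and $a=1/2$, and sum over $i$. □

*Proof of Theorem 3.* By (1), there is a constant $a>0$ such that all pairwise distances exceed $a$, except with probability $8^{-d}$.

Choose $v\ge0$ with $\Pr[\langle x_1,x_2\rangle>v]=20d/n$. By a Chernoff bound, except with probability $ne^{-8d}$, every record has inner product above $v$ with more than $d$ others. In that case $(\tau_j^{(i)})^2\le2-2v$ for all $i\neq j$.

If deleting $i$ changes $\tau_j$, then $\tau_j^2\ge|x_i-x_j|^2=2-2\langle x_i,x_j\rangle$. Therefore

$$\ln\frac{\tau_j^{(i)}}{\tau_j}\le\frac{(\tau_j^{(i)})^2-\tau_j^2}{2\tau_j^2}\le\frac{o_{ij}}{a^2},\qquad\text{where }o_{ij}=(\langle x_i,x_j\rangle-v)_+.$$

The inner product has density proportional to $(1-s^2)^{(d-3)/2}$. Its logarithm decreases on $[0,1)$ and has second derivative at most $-(d-3)$. So for $s\ge0$,

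$$\Pr[o_{ij}>s]\le\frac{20d}n\,e^{-(d-3)s^2/2},\qquad\text{and hence}\qquad\mathbb E\,e^{(d-3)o_{ij}^2/4}\le1+\frac{20d}n.$$

Given $x_i$, the $o_{ij}$ are independent. Thus $\sum_jo_{ij}^2\le100$ except with probability $e^{20d-25(d-3)}\le e^{-4d}$.

Lemma 10 now applies with $R=1$ and $C_0=100/a^4$. The total probability of failure is at most

$$8^{-d}+2^d\big(e^{-8d}+e^{-4d}+8^{-d}\big)\le2^{-d}.\qquad\square$$

### C.3 Proof of Theorem 2(b)

Let $x_*$ be the record of smallest norm. Given $x_*$, the other records are independent Gaussians conditioned on having larger norm. The probability of this condition is $U^{n-1}$, where $U$ is the maximum of $n$ uniform variables, so it is bounded away from zero in probability.

It therefore suffices to fix $x_*$ with $b(x_*)=(1+o(1))\sqrt\ell$, leave the other records unconditioned, and prove that the failure probability is $o(1)$.

Since $A\alpha>1$, we may fix $g=n^{-\iota}$ with $\iota>0$ so small that $g\ge d^{-1/10}$ and $g^7n^\alpha\ge d^{1+\Omega(1)}$.

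**The isolator.** It matches each known record $x_j$ to the published point having the largest inner product with it. This recovers $y_j$ except with negligible probability, since $\langle x_j,y_j\rangle=d+\tilde O(\sqrt d)$ and the other inner products are $\tilde O(\sqrt d)$.

Let $\mathcal C$ be a net of mesh $(nd)^{-10}$ in $\{x:0\le b(x)\le1.1\sqrt\ell\}$, of size $e^{\tilde O(d)}$. The isolator outputs the candidate $x\in\mathcal C$ that, as the missing record, maximizes the likelihood of the matched points.

For a known record $j$, define its *window* $[M_j^-,M_j^+]$ by the $(t-1)$-st and $(t-2)$-nd largest of its scores among the known records. A candidate $x$ has score

$$s_j(x)=\langle x_j,x\rangle/\sqrt d+b(x).$$

The radius $\tau_j(x)$ that it would produce is given by (3), with $M_j$ equal to $s_j(x)$ clipped to the window.

Put $u=x_*/|x_*|$ and write $x_j=a_ju+x_j^\perp$. Let $J_0$ be the set of $j$ with $s_j(x_*)\in[\theta-1,\theta+3]$. It is determined by the $a_j$, and $|J_0|=n^{\alpha+o(1)}$ with probability $1-o(1)$. Let $J\subseteq J_0$ consist of those $j$ for which $s_j(x_*)$ lies in the window, at least $g/4$ from both ends.

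**Step 1: many records measure $x_*$.** We show that $|J|\gtrsim gn^\alpha$ with probability $1-o(1)$.

By Lemma 7(a) and (4), each $j$ has $M_j^-\in[\theta,\theta+2]$ with probability $1-o(1)$. The probability that two of its scores in $[\theta,\theta+3]$ are within $2g$ of each other is $\lesssim g$. By Markov's inequality, with probability $1-o(1)$, at least half the windows begin in $[\theta,\theta+2]$ and have length at least $2g$.

Replacing every known record by its perpendicular part changes their mutual scores by $\tilde O(d^{-1/2})=o(g)$, outside a negligible event. The ends of the windows change by no more. Thus at least half of the modified windows contain an interval $I_j\subseteq[\theta-1,\theta+3]$ of length $g$, chosen from the perpendicular parts alone.

Condition on the perpendicular parts. The scores $s_j(x_*)=a_j|x_*|/\sqrt d+b(x_*)$ are independent, and each falls in the middle third of $I_j$ with probability $\gtrsim gn^{\alpha-1}$. A Chernoff bound gives the claim.

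**Step 2: a far candidate disagrees with most of them.** Call $x\in\mathcal C$ *far* if $|x^\perp|\ge g\sqrt d$ or $\langle x,u\rangle\le0$. Every other candidate is within $O(g\sqrt d)$ of $x_*$.

Now condition on the $a_j$, and fix a far $x$. For $j\in J_0$, the events

$$|s_j(x)-s_j(x_*)|\le g^3$$

are independent, and we claim that each has probability at most $g^2$. If $|x^\perp|\ge g\sqrt d$, this holds because $s_j(x)$ is normal with standard deviation at least $g$. Otherwise $\langle x,u\rangle\le0$. Since $a_j>0$ on $J_0$, the score $s_j(x)$ then has mean at most $1.1\sqrt\ell$ and standard deviation below $g$, while $s_j(x_*)\ge\theta-1$. Chebyshev's inequality gives the bound.

So at most $2g^2|J_0|$ of these events occur, except with probability $e^{-g^2|J_0|/3}$. By the choice of $g$, this holds for all far candidates at once with probability $1-o(1)$.

By Step 1, $2g^2|J_0|=o(|J|)$. Hence for every far $x$, at least half the indices $j\in J$ have clipped scores that differ by at least $g^3$. By (3), for these indices,

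$$\big|\ln(\tau_j(x)/\tau_j(x_*))\big|=\Omega(g^3/\sqrt d). \tag{8}$$

**Step 3: the likelihood detects this.** Fix a typical database for which the conclusions of Steps 1 and 2 hold, and let $\tilde x\in\mathcal C$ be nearest to $x_*$.

Each radius is 1-Lipschitz in the missing record. Replacing $x_*$ by $\tilde x$ therefore preserves (8), and changes the law of the labeled points $y_j$ of the known records by $o(1)$ in total variation. We may thus assume that these points were generated from $\tilde x$.

Put $h_j=\ln(\tau_j(x)/\tau_j(\tilde x))$. Apply Markov's inequality to the square root of the likelihood ratio. A far $x$ has likelihood at least that of $\tilde x$ with probability at most

$$\prod_j(\cosh h_j)^{-d/2}\le e^{-\Omega(g^6|J|)}\le\exp\big(-d^{1+\Omega(1)}\big).$$

A union bound over $\mathcal C$ shows that, with probability $1-o(1)$, the output is not far. □

## D The Self-Calibrating Sanitizer

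*Proof of Theorem 4(a).* Draw all sketch noise in advance. By $\chi^2$ concentration and the choice of $k$, the following hold with probability at least $1-\delta/2$:

- $G$ preserves all pairwise distances in $X$ up to a factor $1\pm\epsilon$;
- for every $h$, all noise vectors of round $h$ have length at most $2\epsilon R_h$.

Assume both. We prove by induction that, at the start of round $h$, every active record has $\tau_i\le R_h$, and every inactive record has $\tau_j\le\rho_j\le(1+\eta)\tau_j$. This holds for $h=0$ by admissibility.

Let $i$ be active, let $j\ne i$, and put $D=|x_i-x_j|$. If $j$ is active, its sketch has error at most $2\epsilon R_h$. If $j$ is inactive, its sketch has error at most

$$2\epsilon\rho_j\le4\epsilon\tau_j\le4\epsilon(\tau_i+D)\le4\epsilon(R_h+D).$$

In either case,

$$\big||v_i-v_j|-D\big|\le5\epsilon D+6\epsilon R_h.$$

Passing to order statistics gives $|\hat\tau_i-\tau_i|\le5\epsilon\tau_i+6\epsilon R_h\le11\epsilon R_h$.

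If $i$ meets the stopping test, then $\tau_i\ge(1-23\epsilon)R_h$, so $\tau_i\le\rho_i=R_h\le(1+\eta)\tau_i$. If it does not, then $\tau_i<(1-\epsilon)R_h=R_{h+1}$. This completes the induction. No record is active at the start of round $m$, because $R_m<1/\Lambda$. □

*Proof of Theorem 4(b).* Let $\tau$ be the $t$-radius of $x_i$ in $X$. We treat it as a fixed number in both experiments. Except with probability $\delta/2$, we have $|G(x_i-x')|\le2|x_i-x'|$. Condition on such a $G$.

Consider the non-adaptive Gaussian mechanism $\Gamma$ that, on input $x$, outputs

- one sample of $\mathcal N(Gx,\ \epsilon^2R_h^2I/k)$ for each $h$ with $R_h\ge\tau$, and
- one sample of $\mathcal N(x,\ K^2\tau^2I/d)$.

The laws of $\Gamma(x_i)$ and $\Gamma(x')$ are Gaussians with equal covariance. Since $\sum_{R_h\ge\tau}R_h^{-2}\le1/(\epsilon\tau^2)$, their squared Mahalanobis distance is at most

$$\mu^2=\Big(\frac{4k}{\epsilon^3}+\frac d{K^2}\Big)\frac{|x_i-x'|^2}{\tau^2}=B\,\frac{|x_i-x'|^2}{\tau^2}.$$

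By the Neyman–Pearson lemma, a randomized test that accepts $\Gamma(x')$ with probability $p$ accepts $\Gamma(x_i)$ with probability at most

$$T_\mu(p)=\Phi(\Phi^{-1}(p)+\mu).$$

From $\Gamma(x)$, $G$ and $X_{-i}$ we can run CSan with $x$ in position $i$. We use the stored sketches of $x$, and abort if record $i$ is active in a round with $R_h<\tau$. If there is no abort, then $\rho_i\ge\tau$. We then produce $y_i$ by adding noise of variance $K^2(\rho_i^2-\tau^2)/d$ per coordinate to the last sample. Until it aborts, this procedure has exactly the law of CSan.

Apply the bound to the test "no abort occurs, and the transcript lies in $S$". Under $X'$, this test accepts with probability at most $\Pr[\mathrm{CSan}(X')\in S\mid G]$. The function $T_\mu$ is increasing and concave, so we may average over $G$. Under $X$, an abort has probability at most $\delta/2$ by part (a). Adding the two exceptional probabilities gives the theorem. □

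*Proof of Corollary 5.* The simulator picks $j\ne i$ uniformly, puts a second copy of $x_j$ in position $i$, applies CSan, and runs $I$ on the result.

Let $S$ be the event that the output of $I$ isolates $x_i$ in the real database. With probability at least $1/n$, the simulator picks a nearest neighbor $x_j$ of $x_i$, and then $|x_i-x_j|\le\tau_i$. Let $p$ be the probability of $S$ for this choice. Then

$$p\le n\Pr[I'(z,X_{-i})\text{ isolates }x_i].$$

By Theorem 4(b), the real isolator succeeds with probability at most $\delta+T_{\sqrt B}(p)$. The likelihood ratio of $\mathcal N(\mu,1)$ to $\mathcal N(0,1)$ has second moment $e^{\mu^2}$, so Cauchy–Schwarz gives $T_\mu(p)\le\sqrt{e^{\mu^2}p}$. The corollary follows. □
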